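# Tight Oracle Bounds for Deterministic Warm-Started Convex Optimization, with Application to Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receding horizon controller solves a convex problem at every sample, and certifying it requires a bound on the work per sample. The usual bounds for general convex costs restart the solver each time, and they grow without limit as the tolerance decreases. This article determines how much can be saved by not restarting. The costs are convex on a fixed convex body in $\mathbb R^n$, are accessed through exact values and subgradients, and change by at most a known amount $\delta$ per sample in the uniform norm. In the worst case over domains and costs, the number of oracle calls per sample that a deterministic method needs to stay $\epsilon$-optimal after a transient is
$$\Theta\big(1+n\min\{1,\delta/\epsilon\}\ln(n+\delta/\epsilon)\big).$$
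No smoothness, strong convexity or condition number is involved. The upper bound extends to irregular drift, provided a bound on each change is available online. The lower bound shows that the factor $\ln n$ is unavoidable for deterministic methods. For randomized methods, a gap of this factor remains. Consequences for moving constraints and closed-loop convergence are derived under Slater and Lyapunov conditions. Exact real arithmetic is assumed.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $G$ | Convex body in $\mathbb R^n$, $n\ge2$, containing the decision vector $z$ |
| $\lVert z\rVert$, $\lVert f\rVert_G$ | Two-norm of a vector, uniform norm of a function on $G$ |
| $f^*$, $\Delta_f$ | Minimum of $f$ on $G$, and gap $\Delta_f(z)=f(z)-f^*$ |
| $K_f(h)$ | Sublevel set $\{z\in G:\Delta_f(z)\le h\}$ |
| $\mathrm{Ell}(B,c)$ | Ellipsoid $\{c+Bu:\lVert u\rVert\le1\}$, with $B$ nonsingular |
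| $\lambda E$ | Ellipsoid $E$ dilated by $\lambda$ about its center |
| $R$, $r$ | Radii of a ball containing $G$ and of a ball contained in $G$ |
| $V$ | Positive upper bound on the gap of a cost over $G$ |
| $\delta$, $\epsilon$ | Drift per sample, tolerance |
| $q$ | Number of oracle calls per sample |
| $x$ | Plant state |

The constants in $O$, $\Omega$ and $\Theta$ are absolute.

## I. Introduction

The number of solver steps that must be reserved at each sample of an online optimization loop is the subject of this article. Cohen, Feron and Garoche [1] verify an ellipsoid solver for model predictive control (MPC) and certify
$$2n(n+1)\ln\frac{RV}{r\epsilon}$$
iterations per sample. Optimal cutting-plane methods [2, 3] lower this count to $O(n\ln(V/\epsilon))$. Both bounds ignore the previous samples, although consecutive problems are nearly identical. They also diverge as $\epsilon\to0$, so a fixed budget certifies only a fixed error, however slowly the plant moves.

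Warm starts have been analyzed under additional structure. Tracking bounds for gradient methods mostly rely on strong convexity and depend on a condition number [4, 5]. Real-time iterations rely on local regularity of the solution [6, 7]. Warm starts of interior-point methods depend on condition measures of the data [8, 9]. The benefit of solutions stored offline, which is a different resource, is studied in [10]. Drift in the uniform norm is the setting of [11], where the feedback is noisy and the cumulative error grows as a power of the horizon. Random walks that follow slowly changing log-concave distributions are analyzed in [12]. None of these works determines the oracle cost of following a general convex problem.

The contributions are as follows:

- A deterministic method is given whose error is bounded by a stable linear filter of the known drift bounds. With one call per sample, its steady-state error is $O(\delta n\ln n)$.
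- A matching lower bound for deterministic methods is proved for every $n\ge2$ and every ratio $\delta/\epsilon$.
- It is shown that even $\exp(n^{1/4})$ calls to one cost do not let a deterministic method solve every $4\epsilon$-perturbation of it in $o(n\ln n)$ calls.
- Fixed-budget certificates are derived for moving constraints with a Slater margin, and for loops that admit a Lyapunov inequality.

Several ingredients are classical. Shallow cuts come from [2, 13] and inscribed ellipsoids from [3]. Exchanging a vector to increase a determinant is the device of [14, 15], and repeated rounding of a changing target is used in annealing [16]. Widening an ellipsoid absorbs round-off in [1, 13], and here it absorbs drift. The hard function of Section V.A is a variant of those in [2, 17], and it is analyzed by the string-guessing argument of [17]. Answering a deterministic algorithm as a Euclidean ball would is the idea behind the volume lower bounds of [18, 19]. The main new steps are the schedule of Section IV and the hiding construction of Section V.C.

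Section II states the model and the main theorem. Section III treats one perturbed problem, and Section IV treats an infinite sequence. Section V proves the lower bounds, Section VI applies the results to MPC, and Section VII concludes.

## II. Preliminaries

### A. Sequences of Convex Problems

The costs $f_0,f_1,\dots$ are restrictions to $G$ of finite convex functions on $\mathbb R^n$. A *call* at sample $t$ and point $z\in G$ returns $f_t(z)$ and a subgradient selected by the oracle. A method with budget $q$ makes at most $q$ calls at sample $t$ and then outputs $z_t\in G$, which need not be a point just queried. Its error is $\Delta_t=\Delta_{f_t}(z_t)$.

The method knows $G$ and a bound $V$ on the gap of $f_0$. Memory, arithmetic and separation from $G$ are not counted. The following implication is used throughout:
$$\|f-f'\|_G\le\delta\quad\Longrightarrow\quad\|\Delta_f-\Delta_{f'}\|_G\le2\delta.\tag{1}$$

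**Definition 1 [Tracking Complexity].** Let $\theta=\delta/\epsilon>0$. The number $q^*(n,\theta)$ is the least integer $q\ge1$ with the following property. For every $G$ and $V$, some deterministic method with budget $q$ achieves $\Delta_t\le\epsilon$ for all sufficiently large $t$, on every sequence satisfying $\|f_t-f_{t-1}\|_G\le\delta$.

Rescaling the costs shows that only the ratio $\theta$ matters.

**Theorem 1 [Main Result].** For all $n\ge2$ and $\theta>0$,
$$q^*(n,\theta)=\Theta\big(1+n\min\{1,\theta\}\ln(n+\theta)\big).$$

The proof is completed in Section V.D.

### B. Cutting Schemes

**Definition 2 [Cutting Scheme].** A cutting scheme of rate $\gamma$ is started from an ellipsoid $E_0$ and maintains an ellipsoid $E=\mathrm{Ell}(B,c)$, initially $nE_0$. It accepts any cut $\{z:g^T(z-y)\le0\}$ with $g\ne0$ and $y\in\frac14E$, and it guarantees two properties:

1. $nE$ contains every point of $nE_0$ that satisfies all the cuts received so far.
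2. Each cut multiplies $|\det B|$ by at most $e^{-\gamma}$.

John's theorem [20] is used in the following form. The largest ellipsoid $E$ in a convex body $P$ satisfies $P\subset nE$. If $E$ is the unit ball, there are unit vectors $u_i$ and weights $\omega_i>0$ such that
$$P\subset\{z:u_i^Tz\le1\},\qquad\sum_i\omega_iu_i=0,\qquad\sum_i\omega_iu_iu_i^T=I.$$

**Lemma 1 [Two Schemes].** There is a cutting scheme of rate $1/24$. There is also one of rate $1/(8n)$ that uses $O(n^2)$ arithmetic operations per cut.

*Proof. Inscribed scheme.* Let $E_0=\mathrm{Ell}(B_0,c_0)$. Let $P$ be the intersection of $c_0+nB_0[-1,1]^n$ with the cuts, and let $E$ be the largest ellipsoid in $P$. Initially $E=nE_0$, and John's theorem gives the first property.

For the second, choose coordinates in which $E$ is the unit ball. The next ellipsoid is $\mathrm{Ell}(S,v)$ with $S$ symmetric positive definite. It lies in $P\cap\{p^Tz\le1/4\}$ for some unit vector $p$. Put $d=\|S-I\|_F$. Then
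$$\|Su_i\|-1\le-u_i^Tv,\qquad p^Tv\le\tfrac14-\|Sp\|\le d-\tfrac34.$$
For $\|b\|\le1$, multiply the first inequality by $\omega_i(1+u_i^Tb)\ge0$ and sum:
$$\sum_i\omega_i(\|Su_i\|-1)+\sum_i\omega_i(u_i^Tb)(\|Su_i\|-1)\le-b^Tv.$$
The first sum is at least $\operatorname{tr}S-n$. The second is at least $-\|b\|d$, by the Cauchy–Schwarz inequality and $\big|\|Su_i\|-1\big|\le\|(S-I)u_i\|$. Taking $b=0$ and $b=-p$ gives $\operatorname{tr}S-n\le\min\{0,2d-3/4\}$.

Since $\ln(1+s)\le s-s^2/(2+2|s|)$ for $s>-1$, it follows that
$$\ln\det S\le\min\{0,2d-\tfrac34\}-\frac{d^2}{2(1+d)}.$$
This is at most $-1/12$ if $d\le1/3$, and at most $-1/24$ otherwise.

*Outer scheme.* Write the points of $nE$ as $c+nBu$ with $\|u\|\le1$. Put $p=B^Tg/\|B^Tg\|$ and $s=p^Tu$. A point that satisfies the cut has $-1\le s\le1/(4n)$, hence
$$\|u\|^2+\tfrac1n(s+1)\big(s-\tfrac1{4n}\big)\le1.$$
Completing the square gives
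$$\|u-sp\|^2+\big(1+\tfrac1n\big)(s+s_0)^2\le1+\tfrac1{2n^2},\qquad s_0=\frac{1-1/(4n)}{2(n+1)}.$$
The first property is therefore preserved by the update
$$c^+=c-ns_0Bp,\qquad B^+=\sqrt{1+\tfrac1{2n^2}}\;B\Big(I-\Big(1-\sqrt{\tfrac n{n+1}}\Big)pp^T\Big).$$
The logarithm of the determinant ratio is at most $\frac1{4n}-\frac12\ln(1+\frac1n)\le-\frac1{8n}$. □

Either scheme may be used below, and $\gamma$ denotes its rate.

## III. Re-Solving a Perturbed Problem

An ordinary cutting-plane run may end with an ellipsoid that contains only a tiny part of the near-optimal set. Such an ellipsoid says little about where the next minimizer lies. The state introduced here describes a whole sublevel set, from outside and from inside.

### A. Frames and Widening

**Definition 3 [Frame].** An *$h$-frame for $f$ with looseness $\Lambda$* consists of an ellipsoid $E=\mathrm{Ell}(B,c)$ and a matrix $W\in\mathbb R^{n\times n}$ such that:

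- $K_f(h)\subset nE$;
- every column of $W$ lies in the difference set $K_f(h)-K_f(h)$;
- $|\det B|\le\Lambda^n|\det W|$.

Under the first two conditions, the columns of $B^{-1}W$ have norm at most $2n$. Hadamard's inequality then gives
$$|\det W|\le(2n)^n|\det B|.\tag{2}$$
Also, if $z^*$ minimizes $f$ and $a\ge1$, convexity gives
$$K_f(ah)\subset z^*+a\,(K_f(h)-z^*).\tag{3}$$

**Lemma 2 [Widening].** Let $(E,W)$ be an $h$-frame for $f$ with looseness $\Lambda$, and let $\|f-f'\|_G\le\delta$. Suppose that $a,b\ge1$ satisfy $ah\ge h'+2\delta$ and $bh'\ge h+2\delta$. Then $(2aE,W/b)$ is an $h'$-frame for $f'$ with looseness $2ab\Lambda$.

*Proof.* By (1), $K_{f'}(h')\subset K_f(ah)$. By (3), each point of this set equals $az-(a-1)z^*$ with $z,z^*\in nE$, so it lies in $2anE$. Likewise $K_f(h)\subset K_{f'}(bh')$, and (3) shows that the difference set of the latter lies in $b\,(K_{f'}(h')-K_{f'}(h'))$. The determinant condition follows by scaling. □

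### B. The Refresh Procedure

The procedure receives an $h$-frame $(E_0,W)$ with looseness $\Lambda$. Define
$$N(\Lambda)=\big\lfloor\gamma^{-1}n\ln(2n^2\Lambda)\big\rfloor+1.$$

**Solve.** Start the cutting scheme from $E_0$ and repeat the following $N(\Lambda)$ times.

- If the center $c$ is outside $G$, cut through $c$ with a halfspace containing $G$.
- Otherwise call the oracle at $c$ and cut through $c$ with the subgradient. Stop if the subgradient is zero.

Let $U$ be the smallest value returned, and let $\hat z$ be the point at which it was returned.

**Round.** Start the scheme again from $E_0$. While some row $i$ of $W^{-1}B$ has norm greater than $24$, let $u$ be the unit vector along that row and examine the two points $y=c\pm Bu/4$.

- If one of them is outside $G$, cut through it with a halfspace containing $G$.
- Otherwise call the oracle at both. If a value exceeds $U+3h$, cut through one such point with its subgradient.
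- If neither value exceeds $U+3h$, replace column $i$ of $W$ by $Bu/12$.

Return $\hat z$ and the final pair $(E,W)$.

The next lemma allows the cost to change while the procedure runs.

**Lemma 3 [Refresh].** Suppose that the input is an $h$-frame for $f$ with looseness $\Lambda$. Suppose that each answer is exact for some convex $\tilde f$ with $\|\tilde f-f\|_G\le h$, where $\tilde f$ may vary from call to call. Then:

1. Solve uses at most $N(\Lambda)$ calls, and $\Delta_f(\hat z)\le3h$.
2. Round uses at most $2N(\Lambda)$ calls, and it returns an $h$-frame for $f$ with looseness $24$.

*Proof.* Write $K=K_f(h)$. Each phase starts with $|\det B|\le(n\Lambda)^n|\det W|$.

If Solve makes all its cuts, then $|\det B|<(2n)^{-n}|\det W|$. By (2), $nE$ no longer contains $K$, so some $z\in K$ violates a cut. This cut came from a call at a center $c$, and the subgradient inequality gives
$$\tilde f(c)<\tilde f(z)\le f^*+2h.$$
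If Solve stops at a zero subgradient, the value there is $\min_G\tilde f\le f^*+h$. In both cases
$$f^*-h\le U\le f^*+2h,\tag{4}$$
and $f(\hat z)\le U+h\le f^*+3h$.

Round preserves the first two frame conditions. Indeed, if $\tilde f(y)>U+3h$, then (4) gives $\tilde f(y)>f^*+2h\ge\tilde f(z)$ for all $z\in K$. The subgradient at $y$ is therefore nonzero, and its cut retains $K$. If both values are at most $U+3h$, both points lie in $K_f(6h)$. Their difference is $Bu/2$, so (3) gives $Bu/12\in K-K$.

An exchange multiplies $|\det W|$ by $|(W^{-1}Bu)_i|/12>2$. Each pass of the loop thus lowers $\ln(|\det B|/|\det W|)$ by at least $\gamma$. This quantity starts at no more than $n\ln(n\Lambda)$, and by (2) it never falls below $-n\ln(2n)$. There are fewer than $N(\Lambda)$ passes, each with at most two calls. At exit, Hadamard's inequality gives $|\det(W^{-1}B)|\le24^n$. □

With the outer scheme, $W^{-1}B$ changes only by scalings and rank-one updates. Each step then costs $O(n^2)$ operations, in addition to the oracle and the separation from $G$.

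### C. Condition Number of the Stored Ellipsoids

In [1], a corrective step keeps the ellipsoids from degenerating. The frames returned above need no such step, however many times they have been widened.

**Property 1.** Under the assumptions of Lemma 3, if $\Delta_f\le V$ on $G$ and $h\le V$, the returned matrix satisfies
$$\|B\|\,\|B^{-1}\|\le\frac{48n^2RV}{rh}.$$

*Proof.* At exit, $\|B\|\le\|W\|_F\|W^{-1}B\|_F\le2R\sqrt n\cdot24\sqrt n$. By (3), $K_f(h)$ contains a ball of radius $rh/V$. Since $K_f(h)\subset nE$, it follows that $\|B^{-1}\|\le nV/(rh)$. □

## IV. Sequential Problems with a Fixed Budget

### A. Problem Formulation and Result

The drift may now be irregular. At each sample $t\ge1$, the method is given a number $\delta_t\ge\|f_t-f_{t-1}\|_G$. For a design parameter $\theta>0$, set
$$(m,\mu)=\begin{cases}\big(\lfloor1/(144\theta)\rfloor,\;72\big)&\text{if }\theta\le1/144,\\[2pt]\big(1,\;1/(2\theta)\big)&\text{otherwise.}\end{cases}$$
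Put $\rho=1-2^{-1/m}$, so that
$$\rho\ge\frac1{2m}\ge\mu\theta.\tag{5}$$
The filtered drift is defined by
$$e_0=V,\qquad e_t=(1-\rho)e_{t-1}+\delta_t.$$

**Theorem 2 [Linear Gain].** There is an absolute constant $C$ such that, for every $\theta>0$, a deterministic method with budget
$$q\le\big\lceil Cn\min\{1,\theta\}\ln(n+\theta)\big\rceil\tag{6}$$
achieves $\Delta_t\le\mu e_t$ for all $t\ge0$, on every sequence of convex costs with known drift bounds $\delta_t$. In particular,
$$\limsup_{t\to\infty}\Delta_t\le\frac1\theta\limsup_{t\to\infty}\delta_t,\qquad\sum_{t=0}^T\Delta_t\le\frac1\theta\Big(V+\sum_{t=1}^T\delta_t\Big).\tag{7}$$
The same guarantees hold with the outer scheme if the factor $Cn$ in (6) is replaced by $Cn^2$.

Taking $\theta$ to be a small multiple of $1/(n\ln n)$ gives $q=1$. The cumulative error is then $O(n\ln n)(V+\sum_t\delta_t)$, with no further dependence on the horizon.

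### B. The Schedule

A single frame does not suffice for irregular drift. After a large change, widening a frame of low level makes it very loose, and repairing it takes many calls. Frames are therefore kept at all higher levels as well. They are renewed in such a way that two renewals never fall due together.

Epoch $k$ consists of the samples $km,\dots,km+m-1$. Let
$$S_k=\sum_{j=1}^{km}\delta_j,\qquad D_k=S_{k+1}-S_k.$$
*Levels* are integer powers of two. At the start of epoch $k$, the levels $h\ge h_k$ are *active*. Each active level $h$ holds a *record* for some cost $f_{im}$ with $i\le k$. The record consists of an $h$-frame with looseness $24$ and a point with gap at most $3h$. Its *age* is $S_k-S_i$.

Initially, $h_0$ is the least level that is at least $V$, so $K_{f_0}(h)=G$ for every active level. All these levels share one record, made of the largest ellipsoid $\mathrm{Ell}(B,c)$ in $G$, the matrix $W=2B$, and the point $c$.

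During epoch $k$, the method performs the following steps.

1. **Output.** At each sample, it outputs the point stored at level $h_k$.
2. **Descent.** It widens the frame of level $h_k$ into an $(h_k/2)$-frame for $f_{km}$, and refreshes it.
3. **Renewal.** If $k\ge1$ and $(S_{k-1},S_k]$ contains an odd multiple of an active level $h$, it widens the frame of that level into an $h$-frame for $f_{km}$, and refreshes it.

Both widenings use $a=7$ and $b=14$, which gives looseness $\Lambda_0=4704$. The work is spread evenly over the epoch. A refresh is abandoned if Round reaches $N(\Lambda_0)$ passes, or if one of its steps is undefined.

At the start of the next epoch, $D_k$ is known. The method takes $h_{k+1}$ to be the least level that is at least $\max\{h_k/2,D_k\}$. It installs the new records at levels $h\ge h_{k+1}$ and discards everything below $h_{k+1}$.

**Lemma 4 [Schedule Invariant].** At the start of each epoch, every active level $h$ holds a valid record of age at most $3h$. At most one level is renewed in the epoch.

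*Proof.* The interval $(S_{k-1},S_k]$ has length $D_{k-1}\le h_k$, so it contains at most one multiple of $h_k$. Every multiple of an active level is a multiple of $h_k$, and a positive number is an odd multiple of at most one level. This proves the second claim.

The first claim holds for $k=0$. Suppose that it holds for epoch $k$. Lemma 2, with $\delta=3h$ and $h'\in\{h,h/2\}$, justifies the values of $a$ and $b$. All answers in the epoch come from costs within $D_k$ of $f_{km}$. Every retained level is at least $D_k$, so Lemma 3 applies to every refresh whose result is installed.

It remains to bound the ages at the start of epoch $k+1$. Let the record of an active level $h$ refer to $f_{im}$. This level was active but was not renewed in epochs $i+1,\dots,k$. Hence $(S_i,S_k]$ contains no odd multiple of $h$, and $S_k-S_i<2h$. Since $D_k\le h_{k+1}\le h$, the age $S_{k+1}-S_i$ is less than $3h$. □

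*Proof of Theorem 2.* The level rule gives $h_0\le2V$ and $h_{k+1}\le h_k/2+2D_k$. Therefore
$$h_k\le2^{1-k}V+\sum_{i<k}2^{2-(k-i)}D_i.$$
Let $t$ belong to epoch $k$, and put $D'=\sum_{km<j\le t}\delta_j$. If $\delta_j$ contributes to $D_i$, then $(t-j)/m<k-i+1$. Also $t/m<k+1$. Comparison with
$$e_t=2^{-t/m}V+\sum_{j=1}^t2^{-(t-j)/m}\delta_j$$
gives $h_k+D'\le8e_t$. By Lemma 4 and (1),
$$\Delta_t\le3h_k+2(3h_k+D')\le72e_t.$$
An epoch uses at most $6N(\Lambda_0)=O(\gamma^{-1}n\ln n)$ calls. If $\theta\le1/144$, then $1/m\le288\theta$, and the stated budget follows.

If $\theta>1/144$, each epoch is one sample, and the output step is modified. Put $\eta=\min\{1,1/(48\theta)\}$. Widen a copy of the frame of level $h_t$ into an $(\eta h_t)$-frame for $f_t$, using $a=7$ and $b=7/\eta$. Run Solve and output its point. This takes $O(\gamma^{-1}n\ln(n+\theta))$ further calls and gives
$$\Delta_t\le3\eta h_t\le24\eta e_t\le\mu e_t.$$
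Finally, (7) follows by summing the geometric series and using (5). □

## V. Lower Bounds

The classical lower bound alone cannot produce the factor $\ln n$. Suppose that the previous cost $f$ were known completely. The next minimizer lies in $K_f(2\delta)$, on which the next cost varies by at most $4\delta$. The center-of-gravity method [2] would then need only $O(n\ln(2+\theta))$ calls. A stronger bound must exploit what the earlier calls failed to reveal.

### A. A Function That Reveals Its Signs Slowly

Write $z=(w,\tau)\in\mathbb R^{n-1}\times\mathbb R$. Given sign vectors $\sigma_1,\dots,\sigma_L\in\{\pm1\}^{n-1}$, define
$$y_l=\sum_{j=1}^l4^{-j}\sigma_j,\qquad y_0=0,\qquad y=(y_L,1),$$
$$H_\sigma(w,\tau)=\max_{1\le l\le L}4^{-l}\Big(\|w-\tau y_l\|_\infty-\tfrac12\,4^{-l}\tau\Big).$$
This function is convex. Since $\|y_j-y_l\|_\infty\le4^{-l}/3$ for $j\ge l\ge0$,
$$|H_\sigma(z)|\le\tfrac12\|z\|_\infty,\qquad H_\sigma(y)\le-\tfrac16\,16^{-L}.\tag{8}$$

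**Lemma 5 [Sign Guessing].** The functions $H_\sigma$ have an oracle with the following property. Let $\sigma$ be uniformly random, and let a deterministic procedure make at most $L(n-1)/4$ calls. With probability at least $1-e^{-L(n-1)/8}$, every queried point has $H_\sigma\ge0$.

*Proof.* For a query $(w,\tau)$ and an index $l$, put $v=w-\tau y_{l-1}$. Order the coordinates by decreasing $|v_i|$, breaking ties by index. The oracle selects the smallest maximizing $l$ and the first maximizing coordinate in that order. It returns the gradient of the corresponding affine piece, with the convention $\operatorname{sgn}0=1$.

Call $\sigma_{l,i}$ a *miss* if it differs from $\operatorname{sgn}(\tau v_i)$. Then
$$|w_i-\tau y_{l,i}|\le|v_i|+4^{-l}|\tau|,\quad\text{with equality at a miss.}\tag{9}$$
At each query, take the first $l$ with unrevealed signs, and reveal these signs in the above order until a miss occurs. If $\sigma_l$ is exhausted first, continue with $\sigma_{l+1}$.

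Suppose that this process stops at a miss in $\sigma_l$, and put $d=\|w-\tau y_l\|_\infty$. By (9), $d\ge4^{-l}|\tau|$, and the first coordinate attaining $d$ has been revealed. The term of index $l$ in $H_\sigma$ is at least $4^{-l}d/2\ge0$. Every later term is at most
$$4^{-l-1}\big(d+\tfrac d3+\tfrac d8\big)\le4^{-l}d/2.$$
Thus $H_\sigma(w,\tau)\ge0$, and the answer is determined by the revealed signs.

Consequently each newly revealed sign is a miss with conditional probability $1/2$. After the last query, reveal any remaining signs against a fixed guess. The total number of misses is then binomial with parameters $L(n-1)$ and $1/2$. If some query is not stopped by a miss, this total is less than $L(n-1)/4$. Hoeffding's inequality bounds the probability of that event by $e^{-L(n-1)/8}$. □

### B. A Bound Valid for Randomized Methods

**Lemma 6 [Cube].** Let $G=[-1,1]^n$, $\theta=\delta/\epsilon$ and $q\ge1$. Put
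$$L=\max\{1,\lfloor\log_{16}\theta\rfloor\},\qquad T=\lceil7\cdot16^L/\theta\rceil.$$
Suppose that $qT+1\le L(n-1)/4$. For every method with budget $q$, possibly randomized, and every $t\ge T$, some sequence with drift at most $\delta$ gives $\Delta_t>\epsilon$ with probability greater than $1/2$.

*Proof.* Consider the cost $\max\{a,\,12\cdot16^L\epsilon\,H_\sigma\}$. For $a=6\cdot16^L\epsilon$, it is constant on $G$ by (8). Keep this value of $a$ until sample $t-T$, and then lower it to $-2\epsilon$ in $T$ equal steps. The drift is at most $\delta$.

By (8), the final minimum is $-2\epsilon$, so every point with $H_\sigma\ge0$ has gap at least $2\epsilon$. Each answer can be computed from one call to $H_\sigma$. Count the final output as one more query, and apply Lemma 5 for each fixed value of the method's randomness. Since $L(n-1)\ge8$, the failure probability averaged over $\sigma$ is at least $1-1/e$. Some $\sigma$ attains this average. □

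Here $T\le128/\min\{1,\theta\}$ and $qT+1\le2qT$. Avoiding the failure in Lemma 6 therefore requires
$$q=\Omega\big(n\min\{1,\theta\}\ln(2+\theta)\big).\tag{10}$$

### C. Hiding a Hard Problem Behind a Norm

The next construction places a steep copy of $H_\sigma$ where no earlier call detects it. A small change of the cost then makes this copy decisive.

For an integer $M\ge1$, define
$$\kappa=\ln(8nM),\qquad A=8\sqrt\kappa,\qquad L=\Big\lfloor\log_{16}\frac{\sqrt n}{17\kappa}\Big\rfloor.\tag{11}$$
Let $G$ be the ball of radius $\sqrt n$ about the origin, and let
$$f^\circ(z)=\max\{A,\|z\|\}.$$
Its oracle returns the subgradient $0$ if $\|z\|\le A$, and $z/\|z\|$ otherwise.

**Lemma 7 [Hiding].** Suppose that $L\ge1$, and let $Z\subset G$ contain at most $M$ points. There are convex functions $F_{\sigma,a}$, for $A/4\le a\le A$, and oracles for them, such that:

1. For every $\sigma$, the answers of $f^\circ$ on $Z$ are the answers of $F_{\sigma,A}$ on $Z$.
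2. On $G$, $a\le F_{\sigma,a}\le A+n$ and $|F_{\sigma,a}-F_{\sigma,a'}|\le|a-a'|$.
3. Let a deterministic procedure make at most $L(n-1)/4-1$ calls to these functions, with values of $a$ fixed in advance, and then output a point. For some $\sigma$, this point has gap at least $A/4$ for $F_{\sigma,A/4}$.

*Proof.* Let $u_1,u_2,\dots$ be the unit vectors along the nonzero points of $Z$, and put $\beta=\sqrt{2\kappa/n}$. A given coordinate of a uniformly random unit vector exceeds $\beta$ in absolute value with probability at most $2e^{-n\beta^2/2}=2e^{-\kappa}$ [20]. Since $2nMe^{-\kappa}<1$, some orthogonal matrix $Q$ satisfies $\|Qu_k\|_\infty\le\beta$ for all $k$. Define
$$F_{\sigma,a}(z)=\max\Big\{a,\ \max_ku_k^Tz,\ \frac A2+\frac{H_\sigma(Qz)}\beta\Big\}.$$
The middle term is omitted if there are no vectors $u_k$.

For nonzero $z\in Z$, the middle term equals $\|z\|$. For every $z\in Z$, (8) bounds the last term by $(A+\|z\|)/2\le f^\circ(z)$. Hence $F_{\sigma,A}(z)=f^\circ(z)$, and the subgradient returned for $f^\circ$ is the gradient of an active affine piece. Let the oracle prefer the three terms in the order written, using the oracle of Lemma 5 for the last. This proves the first claim. The second follows from (8) and $\|z\|\le\sqrt n$.

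For the third claim, take $\sigma$ uniformly random and consider the point $Q^Ty\in G$. One has
$$u_k^TQ^Ty=(Qu_k)_n+\sum_{l=1}^L\sum_{i=1}^{n-1}4^{-l}(Qu_k)_i\,\sigma_{l,i}.$$
The first term is at most $1\le\sqrt\kappa$. The squared coefficients of the signs sum to at most $1/15$, so by Hoeffding's inequality the double sum exceeds $\sqrt\kappa$ with probability at most $e^{-\kappa}$. Thus, with probability at least $15/16$,
$$\max_ku_k^TQ^Ty\le2\sqrt\kappa=A/4.$$
Moreover, (8) and (11) give
$$\frac{H_\sigma(y)}\beta\le-\frac16\cdot\frac{17\kappa}{\sqrt n}\sqrt{\frac n{2\kappa}}\le-2\sqrt\kappa=-\frac A4.$$
On this event, $F_{\sigma,A/4}(Q^Ty)=A/4$.

The matrix $Q$ and the vectors $u_k$ do not depend on $\sigma$. Each call to $F_{\sigma,a}$ can therefore be simulated by one call to $H_\sigma$. Count the output $\hat z$ as one more query. By Lemma 5, with probability at least $1-e^{-L(n-1)/8}$, one has $H_\sigma(Q\hat z)\ge0$ and hence $F_{\sigma,A/4}(\hat z)\ge A/2$. This probability exceeds $1/2$, because $L\ge1$ forces $n>9$. Some $\sigma$ belongs to both events. □

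**Theorem 3 [Limit of Warm Starts].** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon>0$. Let a deterministic method make at most $\exp(n^{1/4})$ calls to a first cost, and then at most $cn\ln n$ calls to a second. There are convex costs $f,f'$ on the ball $G$ with
$$\|f-f'\|_G\le4\epsilon,\qquad\Delta_{f'}\le2n\epsilon\ \text{ on }G,$$
for which its output is not $\epsilon$-optimal for $f'$.

*Proof.* Take $M=\lfloor\exp(n^{1/4})\rfloor$ in (11), so that $L=\Omega(\ln n)$. Rescale so that $\epsilon=A/5\ge1$. Let $Z$ be the set of points queried when the first cost is $f^\circ$. By the first claim of Lemma 7, the method receives the same answers from $f=F_{\sigma,A}$, whatever $\sigma$ is. Apply the third claim with $f'=F_{\sigma,A/4}$. The second claim gives both displayed bounds. □

On these costs, a cold start needs only $O(n\ln n)$ calls [2]. All the earlier calls together thus save at most a constant factor.

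### D. Proof of Theorem 1

For the upper bound, apply Theorem 2 with parameter $2\theta$. By (7), $\limsup\Delta_t\le\epsilon/2$.

For the lower bound, first note that the construction of Lemma 6 can be repeated against a deterministic method. After each failure, raise $a$ slowly until the cost is constant again, and choose new signs. This produces infinitely many failures, so $q^*$ satisfies (10). Together with $q^*\ge1$, this proves the theorem for all $n$ below any fixed constant.

Now let $n$ be large and $\theta\le1$. Consider a deterministic method with $q\le\theta n\ln n$, since a larger budget already satisfies the desired bound. Take $M=2n^3$ in (11), so that $L=\Omega(\ln n)$, and rescale so that $\epsilon=A/5\ge1$. Start with the cost $f^\circ$. From any history that ends with this cost, proceed in two stages.

*Hiding stage.* Put $T_1=\lceil n/\theta\rceil$. Let $Z$ be the set of points that the method would query during the next $T_1$ samples if the cost remained $f^\circ$. It has at most $qT_1\le M$ points. Present instead the costs
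$$\Big(1-\frac j{T_1}\Big)f^\circ+\frac j{T_1}F_{\sigma,A},\qquad j=1,\dots,T_1.$$
Both endpoints take values in $[A,A+n]$, so the drift is at most $n/T_1\le\theta\epsilon$. By Lemma 7, the answers of $f^\circ$ on $Z$ are valid for every one of these costs. Given these answers, the method makes exactly the predicted calls, and its state does not depend on $\sigma$.

*Revealing stage.* Lower $a$ from $A$ to $A/4$ in $T_2=\lceil4/\theta\rceil\le5/\theta$ equal steps. The drift is again at most $\theta\epsilon$. If $qT_2\le L(n-1)/4-1$, Lemma 7 supplies signs for which the last output has gap at least $A/4>\epsilon$.

The cost can then be returned slowly to $f^\circ$, and both stages can be repeated forever. A successful method must therefore have $5q/\theta>L(n-1)/4-1$. Hence
$$q^*(n,\theta)=\Omega(\theta n\ln n)\qquad\text{for }\theta\le1.$$
For $\theta>1$, monotonicity gives $q^*(n,\theta)\ge q^*(n,1)=\Omega(n\ln n)$. Combining this with (10) gives $\Omega(n\ln(n+\theta))$. □

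## VI. Application to Model Predictive Control

### A. Parameterized Constraints

In [1], the measured state moves the constraints. Consider therefore the problems
$$p_t=\min\{f_t(z):z\in G,\ \varphi_t(z)\le0\},$$
where $\varphi_t$ is convex. For a second-order cone program, $\varphi_t$ is the largest constraint residual. A call now returns values and subgradients of both functions.

**Corollary 1 [Feasible Tracking].** Suppose that every $f_t$ has gap at most $V$ on $G$, and that $\min_G\varphi_t\le-\nu<0$ for all $t$. Suppose that $f_t$ and $\varphi_t$ change by at most $\delta_f>0$ and $\delta_\varphi$ per sample. Assume that these constants and a bound on $\|\varphi_0\|_G$ are known. For $0<\epsilon\le2V$, the budget (6) with
$$\theta=\frac4\epsilon\Big(\delta_f+\frac{2V}\nu\,\delta_\varphi\Big)$$
suffices to obtain $\varphi_t(z_t)\le0$ and $f_t(z_t)\le p_t+\epsilon$ for all sufficiently large $t$.

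*Proof.* Apply Theorem 2 to
$$F_t=f_t+\max\{0,\ 2V\varphi_t/\nu+\epsilon\}.$$
Its drift is at most $\theta\epsilon/4$, so the gap of $z_t$ for $F_t$ is eventually at most $\epsilon/2$.

Move a fraction $\epsilon/(2V)$ of the way from a constrained minimizer to a point with $\varphi_t\le-\nu$. The penalty vanishes at the resulting point, so $F_t^*\le p_t+\epsilon/2$. Hence, eventually, $f_t(z_t)\le F_t(z_t)\le p_t+\epsilon$.

Slater's condition gives a multiplier $\lambda\ge0$ with $f_t+\lambda\varphi_t\ge p_t$ on $G$. Evaluating this at a point with $\varphi_t\le-\nu$ shows that $\lambda\le V/\nu$. Thus $\varphi_t(z)>0$ implies $F_t(z)>p_t+\epsilon$, and $z_t$ is feasible. □

### B. Closed-Loop Convergence

Let $f_t=F(x_t,\cdot)$, where $F$ is convex in $z$ and $\ell$-Lipschitz in the measured state $x$, uniformly over $G$. The drift bound $\delta_t=\ell\|x_t-x_{t-1}\|$ is then available online. Assume that the controller design provides a function $J\ge0$ and constants $\alpha\in(0,1]$ and $b_1,b_2>0$ such that, along every trajectory,
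$$\begin{aligned}J(x_{t+1})&\le(1-\alpha)J(x_t)+\alpha\,(b_1\Delta_t+\bar w),\\ \|x_{t+1}-x_t\|&\le\alpha b_2\,\big(J(x_t)+b_1\Delta_t+\bar w\big).\end{aligned}\tag{12}$$
Here $\bar w\ge0$ bounds the disturbances.

**Corollary 2 [Fixed-Budget Convergence].** Under (12), the method of Theorem 2 with $\theta=8\alpha\ell b_1b_2$ gives
$$J(x_t)\le\Big(1-\frac{\min\{\alpha,\rho\}}2\Big)^t\max\{J(x_0),\,2b_1\mu V\}+2\bar w.$$

*Proof.* Put $u_t=b_1\mu e_t\ge b_1\Delta_t$ and $P_t=\max\{J(x_t),2u_t\}$. By (12) and (5),
$$J(x_{t+1})\le(1-\tfrac\alpha2)P_t+\alpha\bar w,$$
$$2u_{t+1}\le(1-\rho)P_t+\tfrac\rho4\big(\tfrac32P_t+\bar w\big)\le(1-\tfrac\rho2)P_t+\rho\bar w.$$
The positive part of $P_t-2\bar w$ therefore contracts by the factor $1-\min\{\alpha,\rho\}/2$ at each sample. □

Without disturbances, $J(x_t)$ tends to zero exponentially while the budget stays fixed. If $\alpha$ is proportional to the sampling period and $\ell,b_1,b_2$ stay bounded, one call per sample suffices for all sufficiently short periods.

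## VII. Conclusion

The oracle cost of following a drifting convex problem with a deterministic method has been determined up to absolute constants. A warm start replaces the logarithm of the relative accuracy by $\ln(n+\delta/\epsilon)$, and no deterministic method can do better in the worst case. The resulting solver has a linear gain from drift to error, which allows a fixed budget to certify closed-loop convergence under a Lyapunov condition.

Some questions remain open. For randomized methods, the bounds (6) and (10) match when $\delta/\epsilon\ge n$, but they may differ by a factor $\ln n$ elsewhere. The constants are large, and no saving is claimed for problems of the size treated in [1]. Bounds on the drift must be supplied, and the memory grows with the number of levels stored. Finally, Property 1 controls the conditioning of the stored ellipsoids, but a floating-point analysis and a machine-checked proof have not been carried out.

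## References

[1] Cohen, R., Feron, E., and Garoche, P.-L., "Verification and Validation of Convex Optimization Algorithms for Model Predictive Control," arXiv:2005.12588, 2020.

[2] Nemirovski, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[3] Tarasov, S. P., Khachiyan, L. G., and Erlikh, I. I., "The Method of Inscribed Ellipsoids," *Soviet Mathematics Doklady*, Vol. 37, 1988.

[4] Simonetto, A., Dall'Anese, E., Paternain, S., Leus, G., and Giannakis, G. B., "Time-Varying Convex Optimization: Time-Structured Algorithms and Applications," *Proceedings of the IEEE*, Vol. 108, 2020.

[5] Madden, L., Becker, S., and Dall'Anese, E., "Bounds for the Tracking Error of First-Order Online Optimization Methods," *Journal of Optimization Theory and Applications*, Vol. 189, 2021.

[6] Diehl, M., Bock, H. G., and Schlöder, J. P., "A Real-Time Iteration Scheme for Nonlinear Optimization in Optimal Feedback Control," *SIAM Journal on Control and Optimization*, Vol. 43, 2005.

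[7] Liao-McPherson, D., Nicotra, M. M., and Kolmanovsky, I., "Time-Distributed Optimization for Real-Time Model Predictive Control: Stability, Robustness, and Constraint Satisfaction," *Automatica*, Vol. 117, 2020.

[8] Yildirim, E. A., and Wright, S. J., "Warm-Start Strategies in Interior-Point Methods for Linear Programming," *SIAM Journal on Optimization*, Vol. 12, 2002.

[9] Harish, K., "Warm-Start Interior-Point Methods for Online Second-Order Cone Programming," arXiv:2607.24778, 2026.

[10] Pan, S., Castellano, A., Shen, Z., and Mallada, E., "Memory-Computation Tradeoffs in Semi Amortized Parametric Optimization," arXiv:2607.20769, 2026.

[11] Besbes, O., Gur, Y., and Zeevi, A., "Non-Stationary Stochastic Optimization," *Operations Research*, Vol. 63, 2015.

[12] Narayanan, H., and Rakhlin, A., "Efficient Sampling from Time-Varying Log-Concave Distributions," *Journal of Machine Learning Research*, Vol. 18, 2017.

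[13] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] Lenstra, H. W., "Integer Programming with a Fixed Number of Variables," *Mathematics of Operations Research*, Vol. 8, 1983.

[15] Awerbuch, B., and Kleinberg, R., "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences*, Vol. 74, 2008.

[16] Kalai, A. T., and Vempala, S., "Simulated Annealing for Convex Optimization," *Mathematics of Operations Research*, Vol. 31, 2006.

[17] Braun, G., Guzmán, C., and Pokutta, S., "Lower Bounds on the Oracle Complexity of Nonsmooth Convex Optimization via Information Theory," *IEEE Transactions on Information Theory*, Vol. 63, 2017.

[18] Elekes, G., "A Geometric Inequality and the Complexity of Computing Volume," *Discrete & Computational Geometry*, Vol. 1, 1986.

[19] Bárány, I., and Füredi, Z., "Computing the Volume Is Difficult," *Discrete & Computational Geometry*, Vol. 2, 1987.

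[20] Ball, K., "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
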